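\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\HD}{\mathsf{HD}}

\begin{document}

\title{A Short Proof for the Commitment Capacity\\ of Unfair Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unfair noisy channel is a binary symmetric channel whose crossover
probability a cheating party may choose in an interval $[\gamma,\delta]$.
Cr\'epeau, Dowsley and Nascimento showed that, for
$0<\gamma<\delta<2\gamma(1-\gamma)$, its commitment capacity is
$h(\gamma)-h(\theta)$, where $\theta=(\delta-\gamma)/(1-2\gamma)$. We give a
short, self-contained proof. For the converse we split the noise into three
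independent parts, so that a single execution can be read as an honest run, as
an attack by the sender, and as an attack by the receiver. The bound then
follows from Fano's inequality and data processing, with no
single-letterization. This argument also removes the original assumption that
the public conversation is independent of the channel output given the input.
For the direct part we keep the known protocol and analyze it with counting and
the inequalities of Hoeffding and Jensen. As in the original model, security is
stand-alone and a commitment is opened by one noiseless message.
\end{abstract}

\section{Introduction}

\textbf{Commitment protocols.}
A commitment protocol~\cite{Blum} lets Alice fix a value now and show it to Bob
later. Until she opens it, Bob should learn nothing about the value. When she
does open it, she should have only one value that he will accept. We require
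both guarantees against parties of unlimited computing power.

\textbf{Noise-based cryptography.}
Noiseless communication alone cannot provide them. Channel noise, whose use for
secrecy goes back to Wyner~\cite{Wyner}, can: Cr\'epeau and Kilian~\cite{CK}
built commitments from a binary symmetric channel with known crossover
probability.

\textbf{Unfair noisy channels.}
Damg\r{a}rd, Kilian and Salvail~\cite{DKS} let a cheater choose the crossover
probability anywhere in an interval $[\gamma,\delta]$. They showed that this
\emph{unfair noisy channel} (UNC) supports commitment exactly when
$\delta<2\gamma(1-\gamma)$. Later variants include other forms of partial
control~\cite{REC,Aware}, Gaussian noise~\cite{Gauss} and adversarial
memory~\cite{WHT}.

\textbf{Commitment capacity.}
Winter, Nascimento and Imai~\cite{WNI} asked how many bits can be committed per
channel use and found the answer for discrete memoryless channels; see
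\cite{TW,HW} for further converses when the noise is fixed. Cr\'epeau, Dowsley
and Nascimento~\cite{CDN} found the answer for the UNC. Their direct part uses
chain rules for smooth entropies, the leftover-hash lemma, a conversion from
statistical distance to mutual information, and a tail bound for variables of
limited independence. Their converse uses the Csisz\'ar--K\"orner
single-letterization. It also assumes that the public conversation is
independent of the channel output given the input, and they ask whether this
can be avoided. The same assumption appears in later work on wiretapped
commitment~\cite{YMB}. The closest later result is that of Budkuley, Joshi,
Mamindlapally and Yadav~\cite{REC}, who prove a tight converse, by analyzing a
cheating strategy of Alice, for channels that only Alice can influence.

We give a shorter proof of the theorem of~\cite{CDN} that needs none of the
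tools just listed. The main change is in the converse. We write the noise as a
sum of three parts. A cheating Alice can supply the first herself, and a
cheating Bob can supply the last. The committed value is then essentially
determined on Alice's side of the middle part and hidden on Bob's side. Its
length is therefore bounded by the information available about that middle
part, which takes one line to compute. No assumption on the conversation is
needed, and this answers the question of~\cite{CDN}. We know of no earlier
proof of the tight UNC converse without that assumption.

Several ingredients are borrowed. The plan of recovering the committed value
and applying Fano's inequality is from~\cite{WNI}, and recovering it from a
noisy copy of the input is from~\cite{CDN}. Letting each party add noise
locally is the idea of the impossibility proof in~\cite{DKS}, which corresponds
to an empty middle part. Resampling Alice's view given the transcript is the
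usual attack on noiseless commitment. Our protocol is that of~\cite{DKS,CDN} up
to small changes. In its analysis, the use of Jensen's inequality comes from
privacy amplification~\cite{BBCM,Hayashi}, and the union bound is the familiar
one for list decoding of random codes~\cite{Elias}.

Section~\ref{sec:pre} collects the standard facts we use, and
Section~\ref{sec:model} gives the model and the theorem.
Sections~\ref{sec:dir} and~\ref{sec:con} contain the two halves of the proof
and can be read independently. Section~\ref{sec:fin} closes with remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Logarithms are binary, $h$ is the binary entropy function, $\oplus$ is bitwise
XOR and $\HD$ is Hamming distance. A \emph{$p$-noise} is a string of $n$
independent bits, each equal to $1$ with probability $p$. The XOR of a
$p$-noise and an independent $q$-noise is a $(p*q)$-noise, where
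\[
p*q=p+(1-2p)q .
\]
Constants in $\Omega(n)$ depend only on the channel and the protocol
parameters, never on a cheating strategy.

We use Hoeffding's inequality~\cite{Hoeffding}: a sum of $n$ independent
variables, each confined to an interval of length $b$, differs from its mean by
$\eta n$ or more with probability at most $2e^{-2\eta^2n/b^2}$.

\subsection{Entropies}

We use the chain rule, data processing and Fano's inequality for Shannon
entropy~\cite{CT}. The last states that if a guess $C'$ of $C\in\calC$ is
computed from $T$ and fresh coins, then
\[
H(C|T)\le 1+\Pr[C'\ne C]\log|\calC| .
\]
For $0<\rho\le 1/2$, a Hamming ball of radius $\rho n$ has at most
$2^{nh(\rho)}$ points, since a $\rho$-noise takes each value of weight at most
$\rho n$ with probability at least $2^{-nh(\rho)}$.

\subsection{Hash Functions}

A random function $G:\bits^n\to\bits^\ell$ is \emph{$r$-wise independent} if
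its values at any $r$ distinct points are independent and uniform. For
$\ell\le n$, an example is a random polynomial of degree less than $r$ over
$\mathrm{GF}(2^n)$, with its output cut to $\ell$ bits. For a fixed set
$\calS$, a union bound over the hash value and the $r$ points gives
\begin{equation}\label{eq:hash}
\Pr\Big[\max_e|\calS\cap G^{-1}(e)|\ge r\Big]
\le 2^\ell\big(|\calS|\,2^{-\ell}\big)^r .
\end{equation}

\section{Problem Statement}\label{sec:model}

\subsection{Unfair Noisy Channels}

\begin{definition}[\cite{DKS}]
Let $0<\gamma<\delta<1/2$. The $(\gamma,\delta)$-UNC carries bits from Alice to
Bob and flips each one independently with a probability
$p\in[\gamma,\delta]$. A cheating party chooses $p$. Honest parties are not
told its value.
\end{definition}

Throughout the paper
\[
\theta=\frac{\delta-\gamma}{1-2\gamma},
\qquad\text{so that}\qquad \gamma*\theta=\delta .
\]
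The channel is \emph{non-trivial} if $\delta<2\gamma(1-\gamma)=\gamma*\gamma$,
that is, if $\theta<\gamma$.

\subsection{Commitment Capacity}

\paragraph{Commitment Phase}
Alice holds a value $C$ from a finite set $\calC$, and both parties have
private coins. They use the UNC $n$ times, with inputs $X\in\bits^n$ and
outputs $Y\in\bits^n$. Before, between and after these uses they may talk over
a noiseless authenticated channel. We write $M$ for this conversation,
including the position of each message among the channel uses. Everything a
party sends may depend on all that the party has seen so far.

\paragraph{Opening Phase}
Alice sends an \emph{opening} $(\hat x,\hat c)$, which is $(X,C)$ if she is
honest. Bob accepts or rejects it by a test on the opening and his view of the
commitment phase.

\smallskip
A protocol is
\begin{itemize}
\item \emph{$\epsilon$-sound} if, for every committed value and every
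$p\in[\gamma,\delta]$, honest Bob rejects honest Alice with probability at most
$\epsilon$;
\item \emph{$\epsilon$-concealing} if, for honest Alice, every distribution of
$C$ and every strategy of Bob, his view of the commitment phase satisfies
$I(C;\mathit{View})\le\epsilon$;
\item \emph{$\epsilon$-binding} if, whenever Alice runs the commitment phase in
any way against honest Bob and then outputs two openings, the probability that
both pass the test and carry different values is at most $\epsilon$.
\end{itemize}
A family of protocols indexed by $n$ is \emph{secure} if it has all three
properties with $\epsilon$ negligible in $n$. Its \emph{rate} is
$\liminf\frac1n\log|\calC|$. The \emph{commitment capacity} is the supremum of
the rates of secure families.

\emph{Remark:} Two points of wording in~\cite{CDN} deserve comment. First,
binding is written there with a quantifier over pairs of values. It must be
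read as above, with Alice free to choose the values after the commitment phase
(as is explicit in~\cite{WHT}). Otherwise the capacity would be infinite: Alice
could commit to a short pairwise independent hash, selected by Bob, of an
arbitrarily long value, and a pair fixed in advance would almost never collide.
Second, soundness is written there for $X,Y$ such that $\HD(X,Y)>\delta n$ has
negligible probability. Our proof covers that version too. The protocol below
accepts honest openings whenever $\HD(X,Y)\le\delta n$, and the converse can be
run with $\delta'<\delta$ in place of $\delta$, letting $\delta'\to\delta$ at
the end.

\begin{theorem}\label{thm:main}
Every non-trivial $(\gamma,\delta)$-UNC has commitment capacity
\[
h(\gamma)-h(\theta).
\]
This holds whether or not protocols are required to satisfy $I(M;Y|X)=0$.
\end{theorem}

With the requirement, this is the theorem of~\cite{CDN}. Our protocol meets the
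requirement, and our converse does not use it.

\section{Protocol - Direct Part}\label{sec:dir}

The channel confines Alice to a Hamming ball of radius about $\theta n$. One
hash value cuts this ball down to fewer than $n$ strings, and a second, short
one leaves at most one. What Bob still does not know about $X$ supplies a
one-time pad.

Fix $0<R<h(\gamma)-h(\theta)$. Choose $\rho\in(\theta,\gamma)$, $\alpha>0$ and
$\tau$ with
\[
R=h(\gamma)-h(\rho)-4\alpha,\qquad \delta<\tau<\gamma*\rho .
\]
Put $k=\lceil Rn\rceil$, $\ell_1=\lceil nh(\rho)\rceil+2$ and
$\ell_2=\lceil\alpha n\rceil$. Then
\begin{equation}\label{eq:budget}
k+\ell_1+\ell_2\le n\big(h(\gamma)-3\alpha\big)+5,
\end{equation}
and we take $n$ large enough that this is at most $n$. Let $\calC=\bits^k$.

\smallskip
Commitment Phase:
\begin{enumerate}
\item Alice sends a uniform $X\in\bits^n$ through the UNC, and Bob receives
$Y$.
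\item Bob sends an $n$-wise independent $G_1:\bits^n\to\bits^{\ell_1}$. Alice
answers $E_1=G_1(X)$.
\item Bob sends a pairwise independent $G_2:\bits^n\to\bits^{\ell_2}$. Alice
answers $E_2=G_2(X)$.
\item Alice sends a pairwise independent $F:\bits^n\to\bits^k$ and
$D=C\oplus F(X)$.
\end{enumerate}
Each function is drawn with fresh coins. A malformed message is replaced by a
fixed default.

\smallskip
Opening Phase: Bob accepts $(\hat x,\hat c)$ if $\HD(\hat x,Y)\le\tau n$,
$G_1(\hat x)=E_1$, $G_2(\hat x)=E_2$ and $\hat c=D\oplus F(\hat x)$.

\begin{theorem}\label{thm:dir}
This protocol has rate $R$, satisfies $I(M;Y|X)=0$, and is secure with
$\epsilon=2^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
The rate is clear. In an honest run $(X,M)$ is independent of the channel
noise, so $I(M;Y|X)=0$.

We may assume that a cheater sets the crossover probability to $\gamma$, since
any larger $p$ can be simulated by flipping one's own input or output bit with
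probability $(p-\gamma)/(1-2\gamma)$. This covers even a cheater who changes
$p$ from one use to the next.

\smallskip
\emph{Soundness.}
Only the distance test can fail. The mean of $\HD(X,Y)$ is at most $\delta n$
and $\delta<\tau$, so by Hoeffding's inequality it fails with probability
$2^{-\Omega(n)}$.

\smallskip
\emph{Concealment.}
Bob's coins are independent of $C$, so we may fix them. His view is then a
function of $(V,F,D)$, where $V=(Y,E_1,E_2)$. The variables $C$, $F$ and
$(X,V)$ are mutually independent. Write $P(x|v)$ and $P(x|y)$ for the
conditional laws of $X$ given $V$ and given $Y$.

Given $(V,F)$, the observed value of the pad $F(X)$ has probability
$\sum_{x:F(x)=F(X)}P(x|V)$. For fixed $(X,V)$, the mean of this sum over $F$ is
at most $P(X|V)+2^{-k}$. Hence, by Jensen's inequality,
\begin{align}
I(C;V,F,D)&=H(D|V,F)-H(D|C,V,F)\notag\\
&\le k-H(F(X)|V,F)\notag\\
&\le \mathbb{E}\log\big(1+2^kP(X|V)\big).\label{eq:jensen}
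\end{align}

Call $x$ \emph{heavy for $y$} if $P(x|y,e_1,e_2)>2^{-k-\alpha n}$ for some
$(e_1,e_2)$. Each pair $(e_1,e_2)$ contributes at most $2^{k+\alpha n}$ such
strings, so by~\eqref{eq:budget} at most $2^{n(h(\gamma)-2\alpha)+5}$ strings
are heavy for $y$. Since $X$ is uniform, $X\oplus Y$ is a $\gamma$-noise
independent of $Y$. Thus $-\log P(X|Y)$ is a sum of $n$ independent bounded
terms of mean $h(\gamma)$, and Hoeffding's inequality gives
$P(X|Y)\le2^{-n(h(\gamma)-\alpha)}$ except with probability $2^{-\Omega(n)}$.
Therefore
\[
\Pr[X\text{ is heavy for }Y]\le 2^{-\Omega(n)}+2^{5-\alpha n}.
\]
The logarithm in~\eqref{eq:jensen} is always at most $k+1$, and it is at most
$\log(1+2^{-\alpha n})$ when $X$ is not heavy for $Y$. Its mean is thus
$2^{-\Omega(n)}$.

\smallskip
\emph{Binding.}
Let $Z$ be the string Alice puts into the channel, and let $\calS_0$ be the
ball of radius $\rho n$ around $Z$. Bob's messages do not depend on $Y$, so the
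noise $Z\oplus Y$ is independent of Alice's entire view, including her two
openings. We exclude three events.

\begin{enumerate}
\item \emph{One of her openings has $\hat x\notin\calS_0$ and passes the
distance test.} Given her view, if $\HD(\hat x,Z)=\lambda n$ with
$\lambda>\rho$, then $\HD(\hat x,Y)$ is a sum of independent bits with total
mean $(\gamma*\lambda)n>(\gamma*\rho)n$. Since $\gamma*\rho>\tau$, Hoeffding's
inequality bounds the probability by $2^{-\Omega(n)}$.

\item \emph{The set $\calS_1=\calS_0\cap G_1^{-1}(E_1)$ has at least $n$
elements.} The ball $\calS_0$ is fixed before $G_1$ is drawn, and
$|\calS_0|2^{-\ell_1}\le1/4$. By~\eqref{eq:hash} with $r=n$, the probability is
at most $2^n4^{-n}=2^{-n}$, however Alice chooses $E_1$.

\item \emph{$|\calS_1|<n$ and $G_2$ is not injective on $\calS_1$.} The set
$\calS_1$ is fixed before $G_2$ is drawn. By~\eqref{eq:hash} with $r=2$, the
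probability is at most $n^22^{-\alpha n}$.
\end{enumerate}

Outside these events, if both openings are accepted, their strings lie in
$\calS_1$ and have the same image under $G_2$. So they are the same string
$\hat x$, and both openings carry the value $D\oplus F(\hat x)$.
\end{proof}

\section{Converse}\label{sec:con}

Take any protocol that is $\epsilon$-sound, $\epsilon$-concealing and
$\epsilon$-binding. Let $C$ be uniform on $\calC$, put $k=\log|\calC|$, and let
$K_A,K_B$ be the coins of the two parties. Since $\theta<\gamma$, there is a
$\kappa\in(0,1/2)$ with $\theta*\kappa=\gamma$. Let $N_A$ and $N_B$ be
$\theta$-noises and let $N_0$ be a $\kappa$-noise, with all six variables
independent. Run the two honest programs, passing each channel input through
three stages:
\[
X\ \xrightarrow{\ \oplus N_A\ }\ Z\ \xrightarrow{\ \oplus N_0\ }\ W\
\xrightarrow{\ \oplus N_B\ }\ Y .
\]
This one experiment has three readings.

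\begin{enumerate}
\item[(a)] \emph{Both parties are honest} and the crossover probability is
$\delta$, because $N_A\oplus N_0\oplus N_B$ is a $\delta$-noise.

\item[(b)] \emph{Alice cheats.} She sets the crossover probability to $\gamma$,
adds $N_A$ herself and transmits $Z$. The channel adds the $\gamma$-noise
$N_0\oplus N_B$. She knows $T=(Z,M)$.

\item[(c)] \emph{Bob cheats.} He sets the crossover probability to $\gamma$, so
the channel adds the $\gamma$-noise $N_A\oplus N_0$. He receives $W$ and adds
$N_B$ himself. He knows $V=(W,M)$.
\end{enumerate}

By (c) and concealment, $I(C;V)\le\epsilon$. In contrast, $T$ almost determines
$C$.

\begin{lemma}\label{lem:fano}
$H(C|T)\le1+3\epsilon k$.
\end{lemma}

\begin{proof}
Put $A=(C,K_A,N_A)$ and $B=(K_B,N_0,N_B)$. Regard each bit of $Z$ as a
noiseless message from Alice, to which Bob adds the remaining noise. Then $T$
is the transcript of a deterministic noiseless protocol with independent inputs
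$A$ and $B$. We have $T=t$ exactly when each of Alice's messages in $t$ is the
one prescribed by $A$ and the earlier part of $t$, and likewise for Bob and
$B$. This is a condition on $A$ together with a condition on $B$ (the rectangle
property~\cite{KN}), so $A$ and $B$ remain independent given $T$.

In reading (b), let Alice use fresh coins after the commitment phase to draw
$A'$ from the conditional law of $A$ given $T$. By the independence just shown,
$(A',T,B)$ has the same law as $(A,T,B)$. The honest opening $(X,C)$ is a
function of $(A,T)$; let $(X',C')$ be the same function of $(A',T)$. Honest
Bob's view is a function of $(T,B)$, so he rejects the two openings with the
same probability, which is at most $\epsilon$ by (a) and soundness. By binding,
the probability that he accepts both and $C'\ne C$ is at most $\epsilon$. Hence
$\Pr[C'\ne C]\le3\epsilon$. Since $C'$ was computed from $T$ and fresh coins,
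Fano's inequality applies.
\end{proof}

The pair $(C,V)$ is a function of $N_A\oplus N_0$ and of $(C,K_A,K_B,N_B)$, and
the latter tuple is independent of $(N_A,N_0)$. By data processing,
\begin{equation}\label{eq:dp}
I(C,V;N_0)\le I(N_A\oplus N_0;N_0)=nh(\gamma)-nh(\theta).
\end{equation}
Since $Z=W\oplus N_0$, the pair $(V,N_0)$ determines $T$. Therefore
\begin{align*}
k&=I(C;V)+I(C;N_0|V)+H(C|V,N_0)\\
&\le I(C;V)+I(C,V;N_0)+H(C|T)\\
&\le\epsilon+n\big(h(\gamma)-h(\theta)\big)+1+3\epsilon k,
\end{align*}
by concealment, \eqref{eq:dp} and Lemma~\ref{lem:fano}. For $\epsilon<1/3$ this
reads
\[
k\le\frac{n\big(h(\gamma)-h(\theta)\big)+1+\epsilon}{1-3\epsilon}.
\]
So every family with $\epsilon\to0$ has rate at most $h(\gamma)-h(\theta)$.
Together with Theorem~\ref{thm:dir}, this proves
Theorem~\ref{thm:main}.\hfill$\square$

\section{Final Remarks}\label{sec:fin}

The direct part gives exponentially small errors, while the converse needs only
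errors that tend to zero. The capacity is therefore the same for every
requirement between these two.

Other splittings of the noise recover other known upper bounds. For a trivial
UNC, let $N_A$ and $N_B$ be $\gamma$-noises and let $N_0=0$. The honest
crossover probability $\gamma*\gamma$ then lies in $[\gamma,\delta]$, and the
argument shows that the capacity is zero, in agreement with~\cite{DKS}. If only
Alice can lower the crossover probability from $\delta$, let $N_A$ be a
$\theta$-noise, $N_0$ a $\gamma$-noise and $N_B=0$. This gives the bound
$h(\delta)-h(\theta)$ conjectured in~\cite{CDN} and proved in~\cite{REC}.

\begin{thebibliography}{99}

\bibitem{Blum}
M.~Blum, ``Coin flipping by telephone: a protocol for solving impossible
problems,'' \emph{SIGACT News}, vol.~15, no.~1, pp.~23--27, 1983.

\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54,
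no.~8, pp.~1355--1387, 1975.

\bibitem{CK}
C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened
security assumptions,'' in \emph{Proc. 29th FOCS}, 1988, pp.~42--52.

\bibitem{DKS}
I.~Damg\r{a}rd, J.~Kilian, and L.~Salvail, ``On the (im)possibility of basing
oblivious transfer and bit commitment on weakened security assumptions,'' in
\emph{EUROCRYPT '99}, LNCS 1592, 1999, pp.~56--73.

\bibitem{REC}
A.~J. Budkuley, P.~Joshi, M.~Mamindlapally, and A.~K. Yadav, ``On reverse
elastic channels and the asymmetry of commitment capacity under channel
elasticity,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~3, pp.~862--870,
2022.

\bibitem{Aware}
A.~J. Budkuley, P.~Joshi, M.~Mamindlapally, and A.~K. Yadav, ``Commitment over
unreliable noisy channels: When awareness meets control,'' in \emph{Proc. IEEE
Information Theory Workshop}, 2022, pp.~732--737.

\bibitem{Gauss}
A.~J. Budkuley, P.~Joshi, M.~Mamindlapally, and A.~K. Yadav, ``Commitment over
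Gaussian unfair noisy channels,'' arXiv:2305.07118.

\bibitem{WHT}
J.~Wu, M.~Hayashi, and M.~Tomamichel, ``String commitment from unstructured
noise,'' arXiv:2501.00281.

\bibitem{WNI}
A.~Winter, A.~C.~A. Nascimento, and H.~Imai, ``Commitment capacity of discrete
memoryless channels,'' in \emph{Cryptography and Coding}, LNCS 2898, 2003,
pp.~35--51.

\bibitem{TW}
H.~Tyagi and S.~Watanabe, ``Converses for secret key agreement and secure
computing,'' arXiv:1404.5715.

\bibitem{HW}
M.~Hayashi and N.~A. Warsi, ``Commitment capacity of classical-quantum
channels,'' arXiv:2201.06333.

\bibitem{CDN}
C.~Cr\'epeau, R.~Dowsley, and A.~C.~A. Nascimento, ``On the commitment capacity
of unfair noisy channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6,
pp.~3745--3752, 2020. Our comparisons refer to the May 2019 version,
arXiv:1905.10921.

\bibitem{YMB}
A.~K. Yadav, M.~Mamindlapally, and A.~J. Budkuley, ``Wiretapped commitment over
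binary channels,'' arXiv:2406.13608.

\bibitem{BBCM}
C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~Maurer, ``Generalized privacy
amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6,
pp.~1915--1923, 1995.

\bibitem{Hayashi}
M.~Hayashi, ``Exponential decreasing rate of leaked information in universal
random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6,
pp.~3989--4001, 2011.

\bibitem{Elias}
P.~Elias, ``Error-correcting codes for list decoding,'' \emph{IEEE Trans. Inf.
Theory}, vol.~37, no.~1, pp.~5--12, 1991.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30,
1963.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge
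University Press, 1997.

\end{thebibliography}

\end{document}
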